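# The worst-case rate of the double oracle method in fixed rank, and a polylogarithmic variant for split monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study methods that solve a monotone problem in two blocks of variables by refining a polyhedral approximation for each block. A well-known example is the double oracle method for zero-sum games. For bounded payoffs of fixed rank $d\ge3$, we prove that its worst-case number of iterations to reach duality gap $\varepsilon$ is of order exactly $\varepsilon^{1-d/2}$. The lower bound is for exact arithmetic and involves no ties. We then modify the method so that a block is refined only when it accounts for a fixed fraction of the gap. With least-norm solutions of the restricted problems, this variant needs $O(\log^{2d+2}(1/\varepsilon))$ iterations, whatever the number of strategies. A polylogarithmic bound holds, more generally, for every continuous monotone variational inequality over a product of two compact convex sets of fixed dimension. We obtain a similar separation for a shrinking method applied to finite-dimensional split equality problems.

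**Keywords** Split equality problem · Monotone variational inequality · Double oracle method · Shrinking projection method · Iteration complexity

**Mathematics Subject Classification** 47J25 · 47H05 · 90C33 · 91A05

## 1 Introduction

The split feasibility problem goes back to Censor and Elfving (1994). In 2013, Moudafi (2013) studied its symmetric form, the split equality problem (SEP):

$$\text{find } x\in C \text{ and } y\in Q \text{ such that } Ax=By. \tag{1.1}$$

Here $C$ and $Q$ are closed convex sets, and $A$ and $B$ are bounded linear operators.

In 2020, Gautam et al. (2020) combined (1.1) with monotone inclusions and equilibrium problems, and expressed the coupling as the vanishing of a nonnegative function $F$. Their algorithms belong to the shrinking projection family of Takahashi et al. (2008). Each iterate is taken from a polyhedron, written $C_n\times Q_n$, which retains all earlier cuts. Their experiments compare iteration counts in several dimensions, but no rate is proved.

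That polyhedron is defined by inequalities involving both variables, so in general it is not a product. To obtain a true product, each factor must be refined from its own data. This raises two questions. How fast is such a method in a given dimension? And should both factors be refined at every step?

The same questions arise for inner approximations. In 1984, Lawphongpanich and Hearn (1984) solved variational inequalities over convex hulls of previously generated points. In 2003, McMahan et al. (2003) introduced the double oracle method for the zero-sum game

$$\min_{x\in C}\ \max_{y\in Q}\ \langle x,y\rangle. \tag{1.2}$$

It solves the game over a product $C_n\times Q_n$ of polytopes and enlarges each factor by a best response. Every game whose payoff has rank at most $d$ takes the form (1.2) in $\mathbb R^d$. All polynomial games have finite rank.

In 2021, Adam et al. (2021) proved the following result.

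**Theorem 1.1** *Consider a zero-sum game with compact strategy sets in Euclidean spaces and a continuous payoff. For every $\varepsilon>0$, the double oracle method finds an $\varepsilon$-equilibrium in finitely many iterations.*

In 2024, Zhang and Sandholm (2024) gave lower bounds that are exponential in the description size of certain stochastic and extensive-form games. To our knowledge, the rate in fixed rank has not been determined. For the related cutting-plane method of Kelley (1960), the standard packing argument gives $O(\varepsilon^{-d})$ iterations (Lan 2019, Proposition 1).

We consider the following problem. Let $X\subset\mathbb R^{d_1}$ and $Y\subset\mathbb R^{d_2}$ be compact, let $C=\operatorname{conv}X$ and $Q=\operatorname{conv}Y$, and let $T=(T_1,T_2)$ be a continuous monotone operator on $C\times Q$. For $z=(x,y)\in C\times Q$, put

$$F_1(z)=\max_{a\in X}\langle T_1z,x-a\rangle,\qquad F_2(z)=\max_{b\in Y}\langle T_2z,y-b\rangle,\qquad F=F_1+F_2. \tag{1.3}$$

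These functions are nonnegative, and the problem is

$$(\mathbf P)\qquad \text{find } z^*\in C\times Q \text{ such that } F(z^*)=0. \tag{1.4}$$

The game (1.2) is the case $T(x,y)=(y,-x)$, and $F$ is then its duality gap.

Our purpose is to prove the following results.

(i) For games (1.2) in the unit ball of $\mathbb R^d$, $d\ge3$, the double oracle method needs $\Theta(\varepsilon^{1-d/2})$ iterations in the worst case to reach $F\le\varepsilon$. In the lower bound, all restricted equilibria and best responses are unique (Theorems 3.2 and 3.3).

(ii) Fix $\theta\in(0,1/2]$, refine block $k$ only when $F_k\ge\theta F$, and use least-norm restricted solutions. Then, for every problem $(\mathbf P)$, some iterate among the first $O(\log^{d_1+d_2+2}(1/\varepsilon))$ has $F\le\varepsilon$ (Theorem 3.1).

(iii) For finite-dimensional split equality problems with sublevel constraints and a strongly monotone operator, the same rule gives a polylogarithmic bound for shrinking outer approximations. Cutting both sets at every step can be polynomially slow (Theorem 4.1 and Example 5.1).

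Thus, in the worst case, discarding the less profitable best responses changes the cost from exponential to polynomial in the number of correct digits. No smoothness or error bound is assumed. The constants depend on the dimension, and in (ii) and (iii) also on $\theta$ and the scale of the data.

Rules for choosing which player's set to enlarge were compared experimentally by Bošanský et al. (2014), so the idea of updating selectively is not new. Our proofs also borrow three ideas. Counting by volume growth is familiar from linear bandits (Abbasi-Yadkori et al. 2011). The small size of an optimal basis is central in Clarkson (1995). Packing sums of points and normals comes from polyhedral approximation (Dudley 1974).

Section 2 collects the tools. Section 3 states the algorithms and proves (i) and (ii). Section 4 treats split equality problems and matrix games, and Sect. 5 gives two test problems.

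## 2 Preliminaries

All spaces are Euclidean, and $I$ denotes the identity operator.

**Definition 2.1** An operator $T$ is called

(i) monotone if $\langle Tz-Tz',z-z'\rangle\ge0$ for all $z,z'$;

(ii) strongly monotone if $\langle Tz-Tz',z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$ and some $\mu>0$.

For a closed convex set $D$, we write
$$\mathrm{VI}(T,D)=\{z\in D:\langle Tz,z'-z\rangle\ge0\text{ for all }z'\in D\}.$$

**Lemma 2.1** (Facchinei and Pang 2003, Sects. 2.2 and 2.3) *Let $T$ be continuous and monotone on a nonempty closed convex set $D$. If $D$ is compact, then $\mathrm{VI}(T,D)$ is nonempty, compact and convex. If $T$ is strongly monotone, then $\mathrm{VI}(T,D)$ is a single point.*

**Lemma 2.2** (Browder 1966) *Let $T$ be continuous and monotone on a nonempty compact convex set $D$. As $\lambda\downarrow0$, the point $z^\lambda\in\mathrm{VI}(T+\lambda I,D)$ tends to the least-norm element of $\mathrm{VI}(T,D)$.*

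***Proof*** For $z\in\mathrm{VI}(T,D)$,
$$\lambda\langle z^\lambda,z-z^\lambda\rangle\ge\langle Tz^\lambda,z^\lambda-z\rangle\ge\langle Tz,z^\lambda-z\rangle\ge0,$$
so $\|z^\lambda\|\le\|z\|$. By continuity, every cluster point of $z^\lambda$ belongs to $\mathrm{VI}(T,D)$. □

**Lemma 2.3** (Carathéodory) *In a space of dimension $d$, a convex combination of given vectors can be written using at most $d+1$ of them. A nonnegative combination can be written using at most $d$ of them.*

The next standard fact reduces games of finite rank to (1.2).

**Lemma 2.4** *Let $G(s,t)=\langle\phi(s),\psi(t)\rangle$, where $\phi$ and $\psi$ are continuous maps from compact sets into $\mathbb R^d$, and suppose that $|G|\le1$. Then $G(s,t)=d\langle x(s),y(t)\rangle$ for continuous maps $x,y$ into the unit ball of $\mathbb R^d$.*

***Proof*** By passing to a subspace, we may assume that the range of $\phi$ spans $\mathbb R^d$. Choose $s_1,\dots,s_d$ maximizing $|\det(\phi(s_1),\dots,\phi(s_d))|$. Cramer's rule gives $\phi(s)=\sum_k\alpha_k(s)\phi(s_k)$ with $|\alpha_k|\le1$. Take $x(s)=(\alpha_k(s))_k/\sqrt d$ and $y(t)=(G(s_k,t))_k/\sqrt d$. □

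## 3 Main results

We call $\langle T_1z,x-a\rangle$ the *gain* of $a\in X$ at $z$, and $\langle T_2z,y-b\rangle$ the gain of $b\in Y$. The maximizers in (1.3) are the *best responses* at $z$.

**Algorithm 3.1** *(1) Initialization: choose nonempty finite sets $X_1\subseteq X$ and $Y_1\subseteq Y$.*

*(2) Iterative step: with $C_n=\operatorname{conv}X_n$ and $Q_n=\operatorname{conv}Y_n$, choose*
$$z_n=(x_n,y_n)\in\mathrm{VI}(T,C_n\times Q_n) \tag{3.1}$$
*and best responses $a_n\in X$, $b_n\in Y$ at $z_n$. Stop if $F(z_n)=0$. Otherwise put $X_{n+1}=X_n\cup\{a_n\}$ and $Y_{n+1}=Y_n\cup\{b_n\}$.*

**Algorithm 3.2** *(1) Initialization: choose $X_1,Y_1$ as above and $\theta\in(0,1/2]$.*

*(2) Iterative step: proceed as in Algorithm 3.1, but*
$$\text{add } a_n \text{ if and only if } F_1(z_n)\ge\theta F(z_n),\qquad \text{add } b_n \text{ if and only if } F_2(z_n)\ge\theta F(z_n). \tag{3.2}$$

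***Remark 3.1*** 1. For the game (1.2), Algorithm 3.1 is the double oracle method.

2. Since $\theta\le1/2$, Algorithm 3.2 adds at least one point at every step.

3. Condition (3.1) says that every point of $X_n$ and of $Y_n$ has nonpositive gain at $z_n$.

We use the following assumptions:

(A0) $X$ and $Y$ are nonempty compact subsets of the closed unit balls of their spaces;

(A1) $T$ is continuous and monotone on $C\times Q$, and $\|Tz\|\le L$ there;

(A2) $z_n$ is the least-norm element of $\mathrm{VI}(T,C_n\times Q_n)$.

Assumption (A0) is a normalization. Assumption (A2) holds automatically when the restricted solutions are unique.

We begin with a counting result. In its applications, $S_i$ represents the points or cuts added at step $i$, and $\langle c,w_j\rangle$ is a gain or violation at $z_j$ divided by $F(z_j)$.

**Proposition 3.1** *Let $r,s\in\mathbb N$, $\theta\in(0,1]$ and $\kappa\ge1$. Let $w_1,\dots,w_N\in\mathbb R^r$ have norm at most $\kappa$, and let $S_0,\dots,S_N$ be subsets of the unit ball $\mathbb B$ of $\mathbb R^r$. Assume that:*

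*(a) each $c\in S_i$ satisfies $\langle c,w_j\rangle\le1$ for all $j$, $\langle c,w_j\rangle\le0$ for $j>i$, and $\langle c,w_i\rangle\ge\theta$ if $i\ge1$;*

*(b) for $2\le n\le N$, some nonnegative combination $\bar c_n$ of at most $s$ vectors from $S_0\cup\dots\cup S_{n-1}$ satisfies $\langle\bar c_n,w_j\rangle>0$ for all $j<n$.*

*Then $N\le(4K)^s$, where $K=(6s/\theta)^r\log_2(2\kappa)$.*

***Proof*** For $1\le p\le i\le N$, call the index $i$ *$p$-flat* if some $c\in S_i$ satisfies
$$|\langle c,w_j\rangle|\le s\quad\text{for all } p\le j\le i. \tag{3.3}$$

**Step 1**: For each $p$, at most $K$ indices are $p$-flat.

For $i\ge p$, put
$$U_i=\{c\in\mathbb B:|\langle c,w_j\rangle|\le1\text{ for }p\le j\le i\}.$$
These symmetric convex bodies decrease with $i$ and contain $\kappa^{-1}\mathbb B$. Group the $p$-flat indices by the integer part of $r^{-1}\log_2(\operatorname{vol}\mathbb B/\operatorname{vol}U_i)$. There are at most $\log_2(2\kappa)$ groups.

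Fix a group, with least index $u$ and greatest index $v$. Then $\operatorname{vol}U_u\le2^r\operatorname{vol}U_v$. For each $i$ in the group, choose $c_i\in S_i$ satisfying (3.3), so that $c_i\in sU_u$. For $i<i'$ in the group, (a) gives
$$\langle c_{i'}-c_i,w_{i'}\rangle\ge\theta.$$
Hence the sets $c_i+\frac\theta2U_v$ have disjoint interiors. They lie in $(s+\frac\theta2)U_u$. Comparing volumes, the group has at most $2^r(2s/\theta+1)^r\le(6s/\theta)^r$ members.

**Step 2**: Fix a representation $\bar c_n=\sum_k\lambda_kc^k$ with at most $s$ terms, where $\lambda_k>0$, $c^k\in S_{i_k}$ and $i_k<n$. For every $1\le p<n$, one of the indices $i_k$ is $p$-flat.

For $p\le j<n$, the terms with $i_k<p$ are nonpositive on $w_j$. Thus (b) gives
$$\sum_{k:\,i_k\ge p}\lambda_k\langle c^k,w_j\rangle>0\qquad(p\le j<n).$$
In particular, this sum is not empty. Choose in it a term with the largest coefficient $\lambda_k$. Each other term is at most $\lambda_k$, so
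$$-(s-1)<\langle c^k,w_j\rangle\le1\qquad(p\le j<n).$$
Therefore $i_k$ is $p$-flat.

**Step 3**: $N-1<(3K)^s$.

Suppose otherwise. We construct intervals of integers
$$\{1,\dots,N-1\}=J_0\supseteq J_1\supseteq\dots\supseteq J_s,\qquad |J_l|\ge(3K)^{s-l}.$$
Write $p_l=\min J_l$. Given $J_l$ with $l<s$, delete its $p_l$-flat indices and let $J_{l+1}$ be a longest remaining interval. By Step 1,
$$|J_{l+1}|\ge\frac{|J_l|-K}{K+1}\ge(3K)^{s-l-1}.$$

Take $n=p_s+1\le N$. For each $l=0,\dots,s$, Step 2 shows that the fixed representation of $\bar c_n$ uses a $p_l$-flat index in $\{p_l,\dots,p_s\}\subseteq J_l$. For $l<s$, this index lies outside $J_{l+1}$. The representation therefore uses $s+1$ distinct indices, which is impossible.

Hence $N<1+(3K)^s\le(4K)^s$. □

We can now bound the number of iterations of Algorithm 3.2. There is no objective function to measure progress, and monotonicity takes its place in verifying (b).

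**Theorem 3.1** *Assume (A0)–(A2). Let $m=d_1+d_2+2$ and $0<\varepsilon\le L$. If Algorithm 3.2 gives $F(z_n)>\varepsilon$ for $n=1,\dots,N$, then*
$$N\le\left[4\left(\frac{12m}{\theta}\right)^m\log_2\frac{12L}{\varepsilon}\right]^m. \tag{3.4}$$
*In particular, for games (1.2) in the unit ball of $\mathbb R^d$, the method reaches gap at most $\varepsilon$ in $O(\log^{2d+2}(1/\varepsilon))$ iterations, with a constant depending only on $d$ and $\theta$.*

***Proof*** **Step 1**: Passage to a strongly monotone operator.

Keep the sets $X_n,Y_n$ of the given run fixed. For $\lambda>0$, let $\tilde T=T+\lambda I$ and let $\tilde z_n=(\tilde x_n,\tilde y_n)$ be the point of $\mathrm{VI}(\tilde T,C_n\times Q_n)$. Define $\tilde F$ by (1.3) with $\tilde T$ in place of $T$. In the rest of the proof, gains refer to $\tilde T$.

By Lemma 2.2, $\tilde z_n\to z_n$ as $\lambda\downarrow0$. We may therefore fix $\lambda$ so small that $\|\tilde T\|\le2L$ on $C\times Q$ and, for every $n\le N$,

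- $\tilde F(\tilde z_n)>\varepsilon$;
- each point added at step $n$ has gain at least $\frac\theta2\tilde F(\tilde z_n)$ at $\tilde z_n$.

**Step 2**: Condition (a) of Proposition 3.1.

For $a\in X$ and $b\in Y$, define vectors in the unit ball of $\mathbb R^m$ by
$$c_1(a)=\tfrac12(1,-a,0,0),\qquad c_2(b)=\tfrac12(0,0,1,-b).$$
Also put
$$w_j=\frac{2}{\tilde F(\tilde z_j)}\Big(\langle\tilde T_1\tilde z_j,\tilde x_j\rangle,\ \tilde T_1\tilde z_j,\ \langle\tilde T_2\tilde z_j,\tilde y_j\rangle,\ \tilde T_2\tilde z_j\Big).$$
Then $\|w_j\|\le4\sqrt2L/\varepsilon\le6L/\varepsilon$. The products $\langle c_1(a),w_j\rangle$ and $\langle c_2(b),w_j\rangle$ are the gains of $a$ and $b$ at $\tilde z_j$, divided by $\tilde F(\tilde z_j)$.

Let $S_0$ consist of the vectors of the initial points, and $S_i$ of the vectors of the points added at step $i$. No gain at $\tilde z_j$ exceeds $\tilde F(\tilde z_j)$, and the points of $X_j$ and $Y_j$ have nonpositive gain there. Together with Step 1, this proves (a) with $\theta/2$ in place of $\theta$.

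**Step 3**: Condition (b).

By Lemma 2.3, $\tilde x_n$ is a convex combination of at most $d_1+1$ points of $X_n$, and $\tilde y_n$ of at most $d_2+1$ points of $Y_n$. Combine the corresponding vectors $c_1(a)$ and $c_2(b)$ with the same coefficients to obtain $\bar c_n$. Then
$$\tilde F(\tilde z_j)\langle\bar c_n,w_j\rangle=\langle\tilde T\tilde z_j,\tilde z_j-\tilde z_n\rangle.$$

Let $j<n$. A point added at step $j$ has positive gain at $\tilde z_j$ and nonpositive gain at $\tilde z_n$, so $\tilde z_j\ne\tilde z_n$. Since $\tilde T$ is strongly monotone and $\tilde z_j\in C_n\times Q_n$,
$$\langle\tilde T\tilde z_j,\tilde z_j-\tilde z_n\rangle>\langle\tilde T\tilde z_n,\tilde z_j-\tilde z_n\rangle\ge0.$$
Proposition 3.1 with $r=s=m$ and $\kappa=6L/\varepsilon$ gives (3.4). □

We turn to the double oracle method itself. The following upper bound allows arbitrary choices of restricted equilibria and best responses.

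**Theorem 3.2** *For each $d\ge3$, there is a constant $M_d$ with the following property. For every game (1.2) in $\mathbb R^d$ satisfying (A0) and every $\varepsilon\in(0,1]$, at most $M_d\,\varepsilon^{1-d/2}$ iterations of Algorithm 3.1 have $F(z_n)>\varepsilon$.*

***Proof*** The value of $M_d$ may change from line to line. In the game,
$$F(z_n)=\langle x_n,b_n\rangle-\langle a_n,y_n\rangle\le2,\qquad F_2(z_n)=\langle x_n,b_n-y_n\rangle.$$
For $0<\rho<2$, let
$$J=\{n:\rho<F(z_n)\le2\rho,\ F_2(z_n)\ge F(z_n)/2\}.$$
It suffices to prove that $|J|\le M_d\rho^{1-d/2}$. By symmetry, the same bound then holds with $F_1$ in place of $F_2$, and summing over $\rho=2^k\varepsilon<2$, $k\ge0$, proves the theorem.

**Step 1**: Basic inequalities.

Let $y^*\in Q$ be an optimal strategy of the maximizer in the full game. Put $c_n=b_n-y^*$ and $\sigma_n=\langle x_n,c_n\rangle$. The value of the game lies between $\langle a_n,y_n\rangle$ and $\langle x_n,y^*\rangle$. Hence
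$$0\le\sigma_n\le F(z_n)\le2\rho\qquad(n\in J). \tag{3.5}$$
For $i<n$ in $J$, the point $b_i$ belongs to $Y_n$ and is a best response to $x_i$. Therefore
$$\langle x_n,c_i\rangle\le\sigma_n-\rho/2,\qquad\langle x_i,c_n\rangle\le\sigma_i. \tag{3.6}$$

The first inequality gives $\|c_n-c_i\|\ge\rho/2$. So at most one $n\in J$ has $\|c_n\|<\rho/4$, and we discard it. Also $\|x_n\|\ge F_2(z_n)/2\ge\rho/4$.

Divide the remaining indices into classes by
$$\alpha/2<\|x_n\|\le\alpha,\qquad\beta/2<\|c_n\|\le\beta,$$
where $\alpha,\beta\in[\rho/4,2]$ are powers of two. There are at most $\log_2^2(16/\rho)$ classes.

**Step 2**: Separated parallelograms.

Fix a class and put $\omega=\rho/(\alpha\beta)$. To each of its indices attach
$$\Pi_n=\{s\,x_n/\alpha+t\,c_n/\beta:\ s,t\in[1,1.1]\}.$$
For $i<n$ in the class and $s,t,s',t'\in[1,1.1]$, (3.5) and (3.6) give
$$\begin{aligned}\langle sx_n-s'x_i,\ tc_n-t'c_i\rangle&\ge(t-t')(s\sigma_n-s'\sigma_i)+st'\rho/2\\&\ge-0.22\rho+0.5\rho\ \ge\ \rho/4.\end{aligned}$$
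Since $\|u+v\|^2\ge4\langle u,v\rangle$, it follows that
$$\operatorname{dist}(\Pi_i,\Pi_n)\ge\sqrt\omega. \tag{3.7}$$

**Step 3**: Packing.

All the sets $\Pi_n$ lie in the ball of radius $2.2$ about the origin. If $\omega>1/16$, then (3.7) bounds the size of the class by $M_d$.

Suppose that $\omega\le1/16$. By (3.5), the cosine of the angle between $x_n$ and $c_n$ lies in $[0,8\omega]\subseteq[0,1/2]$. So $\Pi_n$ has area at least $1/500$. Add to $\Pi_n$ the open ball of radius $\sqrt\omega/2$ in the orthogonal complement of its plane. The resulting sets are disjoint and lie in the ball of radius $3$. Each has volume at least $\omega^{(d-2)/2}/M_d$, so the class has at most $M_d\,\omega^{1-d/2}$ members.

Summing over the classes and using $d\ge3$,
$$|J|\le1+M_d\log_2^2\frac{16}\rho+M_d\,\rho^{1-d/2}\sum_{\alpha,\beta}(\alpha\beta)^{d/2-1}\le M_d\,\rho^{1-d/2}.$$
□

The exponent is attained, and no rule for breaking ties can improve it. In the game below, the minimizer keeps finding strategies with tiny gains. Each one changes the restricted equilibrium and gives the maximizer a new response with a much larger gain.

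**Theorem 3.3** *Let $d\ge3$ and $0<\varepsilon\le1/480$. There are finite sets $X,Y$ in the unit ball of $\mathbb R^d$ and singletons $X_1,Y_1$ for which Algorithm 3.1, applied to (1.2), has the following properties at every iteration $n\le(120\varepsilon)^{1-d/2}$:*

*(i) the restricted equilibrium and both best responses are unique;*

*(ii) $F(z_n)\ge\max_{b\in Y}\langle x_n,b\rangle-v^*>\varepsilon$, where $v^*$ is the value of the game.*

***Proof*** The first inequality in (ii) holds in every game.

**Step 1**: An ordered net.

Put $h=\sqrt{120\varepsilon}\le1/2$. Take a maximal subset $\Xi$ of the open unit ball of $\mathbb R^{d-2}$ whose mutual distances exceed $h$, and write $|\Xi|=N+1$. The closed balls of radius $h$ about its points cover the open unit ball, so $N+1\ge h^{2-d}$.

After a small generic perturbation, we may also assume that, for each $\zeta\in\Xi$, the functions $\|\cdot-\zeta\|$ and $\langle\cdot,\zeta\rangle$ are injective on $\Xi$.

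List the points as follows. Choose $\xi_0$ arbitrarily and set $j(0)=0$. For $n\ge1$, let $\xi_{j(n)}$ be the point nearest to $\xi_n$ among $\xi_0,\dots,\xi_{n-1}$. For $0\le n<N$, let $\xi_{n+1}$ be the unlisted point minimizing $\langle\cdot,\xi_{j(n)}\rangle$. Put
$$m_{ij}=2+\|\xi_j\|^2-2\langle\xi_i,\xi_j\rangle=2-\|\xi_i\|^2+\|\xi_i-\xi_j\|^2\in[1,5].$$
By construction, there is $\delta\in(0,1]$ such that
$$m_{n+1,j(n)}\ge m_{i,j(n)}+\delta\qquad(0\le n,\ n+1<i\le N). \tag{3.8}$$

**Step 2**: The game.

Let $\eta_i=(\delta/20)^i$. In $\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, put
$$e=(1,0,0),\qquad u_i=(1+\eta_i,\ 1,\ \xi_i),\qquad v_j=(2,\ -3-\|\xi_j\|^2,\ 2\xi_j),\qquad\hat v=2v_0-e.$$
Let
$$X=\{e,u_1,\dots,u_N\},\qquad Y=\{e,\hat v,v_1,\dots,v_N\},\qquad X_1=Y_1=\{e\}.$$
We rescale these sets at the end. It is convenient to use the equivalent payoff $G(x,y)=\langle x,y\rangle-1$, for which
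$$G(e,e)=0,\qquad G(u_i,e)=\eta_i,\qquad G(e,v_j)=1,\qquad G(u_i,v_j)=2\eta_i-m_{ij}. \tag{3.9}$$
Playing $u_N$ shows that the value of the full game for $G$ is at most $\eta_N$.

At iteration 1, the equilibrium is $(e,e)$. The unique best responses are $e$ for the minimizer and $\hat v$ for the maximizer.

At iteration 2, the unique equilibrium is $(e,\hat v)$, and the maximizer's best response is again $\hat v$. We have $G(e,\hat v)=2$ and $G(u_i,\hat v)=3\eta_i-2m_{i0}<0$. By (3.8) and $3\eta_1<2\delta$, the minimizer's unique best response is $u_1$.

**Step 3**: The subsequent iterations.

We show by induction that, for $1\le n\le N$,
$$X_{n+2}=\{e,u_1,\dots,u_n\},\qquad Y_{n+2}=\{e,\hat v,v_1,\dots,v_{n-1}\}. \tag{3.10}$$
Step 2 gives the case $n=1$. Assume (3.10) for some $n<N$, and set
$$p=\frac1{1+m_{n,j(n)}-\eta_n},\qquad q=p\eta_n,\qquad x=(1-p)e+pu_n,\qquad y=(1-q)e+qv_{j(n)}.$$
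Then $1/6\le p<1$ and $\eta_n/6\le q<\eta_n$. Both strategies are available, since $v_0$ is the midpoint of $e$ and $\hat v$. From (3.9),
$$G(x,e)=q,\qquad G(x,v_j)=q+p\big(\|\xi_n-\xi_{j(n)}\|^2-\|\xi_n-\xi_j\|^2\big), \tag{3.11}$$
$$G(e,y)=q,\qquad G(u_i,y)=(1+q)\eta_i-q\,m_{i,j(n)}. \tag{3.12}$$
Also $G(x,\hat v)-q=2(G(x,v_0)-q)$.

By (3.11), the two pure strategies used by $y$ obtain $q$ against $x$, and all other points of $Y_{n+2}$ obtain less. By (3.12), $G(u_n,y)=q$, while for $i<n$,
$$G(u_i,y)\ge20\eta_n-5\eta_n>q.$$
So $(x,y)$ is a restricted equilibrium with value $q$.

The strict inequalities force every restricted equilibrium to use only the same two rows and two columns. Since $x$ and $y$ give positive weight to all four, every optimal strategy must make the opponent indifferent between its two. These two linear equations determine $p$ and $q$. Hence the equilibrium is unique.

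By (3.11) and $G(x,\hat v)\le q$, the unique best response to $x$ in $Y$ is $v_n$, and
$$G(x,v_n)>q+h^2/6. \tag{3.13}$$
For the minimizer, $G(u_{n+1},y)\le2\eta_{n+1}-q<0$. Moreover, for $i>n+1$, (3.8) gives
$$G(u_i,y)-G(u_{n+1},y)\ge q\delta-2\eta_{n+1}\ge\delta\eta_n\left(\tfrac16-\tfrac1{10}\right)>0.$$
So the unique best response to $y$ is $u_{n+1}$. This completes the induction and proves (i) for the first $N+1$ iterations.

**Step 4**: The error.

For $1\le n<N$, we have $q\ge\eta_n/6\ge\eta_N$. By (3.13), the maximizer's best payoff against $x_{n+2}$ exceeds the value of the full game by more than $h^2/6$. The same is true at iterations 1 and 2, where that payoff is $2$.

The points of $X$ have norm less than $2$, and those of $Y$ have norm less than $10$. Replacing the sets by $X/2$ and $Y/10$ divides all payoff differences by $20$ and changes no choice. Since $h^2/120=\varepsilon$ and $N+1\ge(120\varepsilon)^{1-d/2}$, the theorem follows. □

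***Remark 3.2*** The run in Theorem 3.3 satisfies (A2). The contrast with Theorem 3.1 is therefore due to the test (3.2) alone. By Lemma 2.4, Theorems 3.1 and 3.2 apply to all continuous games on compact sets whose payoffs lie in $[-1,1]$ and have rank at most $d$.

## 4 Applications

### 4.1 Split equality variational inequality problem

We return to shrinking outer approximations. Let $H_1,H_2,H_3$ be Euclidean spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be linear, and let $g_k:H_k\to\mathbb R$ be convex for $k=1,2$. Put
$$E=\{(x,y):Ax=By\},\qquad\Gamma=\{(x,y)\in E:g_1(x)\le0,\ g_2(y)\le0\}.$$
Given an operator $T$ on $H_1\times H_2$, we seek a point of $\mathrm{VI}(T,\Gamma)$. In this subsection,
$$F_1(x,y)=\max\{g_1(x),0\},\qquad F_2(x,y)=\max\{g_2(y),0\},\qquad F=F_1+F_2.$$

Start with $C_1=H_1$ and $Q_1=H_2$. At step $n$, compute
$$z_n=(x_n,y_n)\in\mathrm{VI}(T,D_n),\qquad D_n=E\cap(C_n\times Q_n), \tag{4.1}$$
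and stop if $F(z_n)=0$. Otherwise choose $\gamma_n\in\partial g_1(x_n)$ and $\gamma_n'\in\partial g_2(y_n)$, and set
$$\begin{cases}C_{n+1}=\{x\in C_n:g_1(x_n)+\langle\gamma_n,x-x_n\rangle\le0\}&\text{if }F_1(z_n)\ge\theta F(z_n),\\[2pt] Q_{n+1}=\{y\in Q_n:g_2(y_n)+\langle\gamma_n',y-y_n\rangle\le0\}&\text{if }F_2(z_n)\ge\theta F(z_n).\end{cases} \tag{4.2}$$
A set whose test fails is left unchanged. For $Tz=z-z_0$, (4.1) is the projection of $z_0$ onto $D_n$. For $\theta=0$, both sets are cut at every step.

**Theorem 4.1** *Let $\Gamma\ne\emptyset$, $m=\dim E\ge1$ and $\theta\in(0,1/2]$. Let $T$ be continuous and strongly monotone. There is a constant $M$, depending on the data and on $\theta$, such that for every $\varepsilon\in(0,1/2]$, some $n\le M\log^m(1/\varepsilon)$ satisfies*
$$Ax_n=By_n,\qquad F(z_n)\le\varepsilon,\qquad\langle Tz_n,z-z_n\rangle\ge0\ \text{ for all }z\in\Gamma.$$

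***Proof*** Since $\Gamma\subseteq D_n\subseteq E$, the first and third assertions hold for every $n$. For a fixed $z\in\Gamma$,
$$\mu\|z_n-z\|^2\le\langle Tz_n-Tz,z_n-z\rangle\le\langle Tz,z-z_n\rangle.$$
Hence the iterates and the subgradients are bounded in terms of the data. So there is $\Lambda>0$ such that every cut in (4.2) has the form $\ell(z)=\Lambda\langle c,(1,z)\rangle\le0$ with $\|c\|\le1$.

Suppose that $F(z_n)>\varepsilon$ for $n\le N$. Let $S_0=\emptyset$, let $S_i$ contain the vectors $c$ of the cuts added at step $i$, and put $w_j=\Lambda(1,z_j)/F(z_j)$. Then $\|w_j\|=O(1/\varepsilon)$. Every cut satisfies $\ell\le F$, so condition (a) of Proposition 3.1 follows from (4.1) and (4.2).

The vector $-Tz_n$ is normal to the polyhedron $D_n$ at $z_n$. By Lemma 2.3, applied in $E$, there are at most $m$ cuts $\ell_k$, active at $z_n$, and numbers $\lambda_k\ge0$ such that
$$\sum_k\lambda_k\ell_k(z)=\langle Tz_n,z_n-z\rangle\qquad(z\in E).$$
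For $j<n$, we have $z_j\notin D_n$ and $z_n\in D_j$. Therefore
$$\sum_k\lambda_k\ell_k(z_j)=\langle Tz_n,z_n-z_j\rangle>\langle Tz_j,z_n-z_j\rangle\ge0.$$
This is condition (b) with $s=m$, and Proposition 3.1 gives $N=O(\log^m(1/\varepsilon))$. □

### 4.2 Exact equilibria of matrix games

For integer payoffs, Theorem 3.1 gives exact termination after a number of iterations that does not depend on the size of the matrix.

**Theorem 4.2** *Let $G$ be an integer matrix of rank $d\ge1$ with entries of absolute value at most $U$, where $U\ge2$. Suppose that each restricted game met by Algorithm 3.2 has a unique pair of optimal mixed strategies. Then the algorithm finds an exact equilibrium in $O(\log^{2d+2}U)$ iterations, with a constant depending only on $d$ and $\theta$.*

***Proof*** Let $G_n$ be the restricted matrix. The minimizer's strategy $p$ and the restricted value $t$ form the unique solution of
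$$\min\{t:\ G_n^{\mathsf T}p\le t\mathbf 1,\ \mathbf 1^{\mathsf T}p=1,\ p\ge0\}.$$
By uniqueness and Lemma 2.3, $p$ has at most $d+1$ nonzero entries. Since $(p,t)$ is a vertex, these entries and $t$ solve a nonsingular integer system of order at most $d+2$. They therefore have a common denominator at most $\Delta=(d+2)!\,U^{d+2}$.

It follows that the maximizer's largest gain is either zero or at least $1/\Delta$. The same holds for the minimizer. Apply Lemma 2.4 to $G/U$, and then Theorem 3.1 with $\varepsilon=1/(2dU\Delta)$. □

## 5 Test problems

The two runs below can be computed by hand. They show that the threshold $\theta>0$ in Theorem 4.1 and assumption (A2) in Theorem 3.1 cannot simply be omitted.

### 5.1 Test problem for the split equality problem

***Example 5.1*** Let $H_1=H_3=\mathbb R$, $H_2=\mathbb R^2$, $Ax=x$, $B(u,t)=u$ and $T=I$. Let $\varphi(s)=0$ for $s\le0$ and $\varphi(s)=e^{-1/s}$ for $0<s\le1/2$. Continue $\varphi$ along its tangent for $s\ge1/2$. The functions
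$$g_1(x)=\varphi(1/2-x),\qquad g_2(u,t)=u^2-t$$
are convex and differentiable, and $\Gamma\ne\emptyset$.

Run (4.1)–(4.2) with $\theta=0$, and write $s_n=1/2-x_n$. Then $z_1=0$, and the cuts at step $n$ are
$$x\ge x_n+s_n^2,\qquad t\ge2x_nu-x_n^2.$$
By induction, $D_{n+1}$ has the coordinatewise least element
$$(x_{n+1},\ x_{n+1},\ 2x_nx_{n+1}-x_n^2),\qquad x_{n+1}=x_n+s_n^2.$$
Its coordinates are nonnegative, so it equals $z_{n+1}$. Now $s_{n+1}=s_n-s_n^2$ gives $1/s_{n+1}\le1/s_n+2$. Hence
$$F(z_{n+1})\ge(x_{n+1}-x_n)^2=s_n^4\ge(2n)^{-4}\qquad(n\ge1).$$
Projecting the current iterate instead of the origin produces the same sequence. The example therefore also applies to the Polyak minorant method of Devanathan and Boyd (2024) when all subgradient cuts are retained.

For any fixed $\theta\in(0,1/2]$, on the other hand, Theorem 4.1 with $m=2$ shows that the least value of $F$ over the first $n$ iterates is $O(e^{-c\sqrt n})$ for some $c>0$.

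### 5.2 Test problem for the choice of restricted equilibria

***Example 5.2*** We adapt Nemirovskii's example for Kelley's method (Hiriart-Urruty and Lemaréchal 1993, Sect. XV.1.1). Let $d\ge3$, and let $h>0$ be small. Choose unit vectors $\zeta_1,\dots,\zeta_N\in\mathbb R^{d-1}$ with mutual distances at least $h$, where $N$ is of order $h^{2-d}$. Put
$$X=X_1=\{1\}\times\{-1,1\}^{d-1},\qquad b_j=(h^2/2-1,\ \zeta_j),\qquad Y=\{0,b_1,\dots,b_N\},\qquad Y_1=\{0\}.$$
The point $x_n=(1,\zeta_n)$ belongs to $C_1$, and
$$\langle x_n,b_j\rangle=\tfrac12\big(h^2-\|\zeta_n-\zeta_j\|^2\big).$$
So $(x_n,0)$ is a restricted equilibrium at step $n$. Its gap is $h^2/2$, and Algorithm 3.2 adds only $b_n$. After rescaling, we see that arbitrary choices of equilibria can force a number of iterations of order $\varepsilon^{1-d/2}$.

## 6 Conclusion

In fixed rank $d\ge3$, the double oracle method has worst-case complexity $\Theta(\varepsilon^{1-d/2})$, even without ties. A relative threshold on the gains, together with least-norm restricted solutions, lowers this to a power of $\log(1/\varepsilon)$. The same threshold works for finite-dimensional monotone variational inequalities on products and for the shrinking method of Sect. 4.1.

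The polylogarithmic bounds concern the best iterate and count exact solutions of restricted problems. Their constants grow rapidly with the dimension, and we do not claim that their exponents are optimal. The game in Theorem 3.3 uses geometrically decreasing payoff differences. We do not know whether the unmodified method can also be polynomially slow in fixed rank when gains below an absolute tolerance comparable to $\varepsilon$ are ignored.
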